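# A Necessary and Sufficient Condition for $\widetilde\rho$-Mixing of Scalar Diffusions with Lipschitz Drift

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which stationary solutions of $dX_t=\mu(X_t)dt+dW_t$, with $\mu$ Lipschitz, give $\widetilde\rho$-mixing (interlaced $\rho$-mixing) observations. If $f$ is the invariant density, this happens if and only if $\liminf_{|x|\to\infty}\mu(x)^4/\log(1/f(x))>0$. An equivalent condition is a Sobolev inequality for $f$ with the square root of the logarithm. The mixing rate is then exponential. No monotonicity, symmetry or further smoothness of $\mu$ is assumed. A positive Lipschitz $C^1$ diffusion coefficient is allowed when the drift is Lipschitz after the Lamperti transformation.

**Keywords:** *Diffusion equation, Drift coefficient, Logarithmic Sobolev inequality, Maximal correlation, $\widetilde\rho$-mixing sequences.*

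## 1. Introduction

Consider a stationary solution of

$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t,$$

observed at the times $jd$. Arfi [1] studies the kernel estimate of $\mu$ under the assumption that these observations are $\widetilde\rho$-mixing. The assumption is attractive because it gives moment inequalities and strong laws with little or no information on the mixing rate (Bryc and Smolenski [7], Peligrad and Gut [16]). It is, however, a condition on the unknown coefficients, and [1] leaves open which coefficients satisfy it.

For ordinary $\rho$-mixing the answer is known: the generator must have a spectral gap (Genon-Catalot, Jeantheau and Larédo [11], Chen, Hansen and Carrasco [9]). Much less is known in the interlaced case. The Ornstein–Uhlenbeck process is covered by Gaussian theory (Rosenblatt [17]). Bradley [4] treats Markov chains whose transition densities are bounded below by a multiple of the invariant density, which fails for our diffusions. Bradley [5], [6] also constructs countable-state chains, including reversible ones, that are $\rho$-mixing but not $\widetilde\rho$-mixing. A closely related quantity governs the blocked Gibbs sampler for diffusion paths, which Mider, Jenkins, Pollock and Roberts [15] analyse for Gaussian diffusions. We know of no earlier criterion for nonlinear drifts.

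This paper gives an explicit necessary and sufficient condition, valid for every Lipschitz drift when $\sigma$ is constant. The obstacle to mixing is a long excursion whose length can be read accurately from two interlaced sets of times. Long excursions also slow down the polymer dynamics of Caputo, Martinelli and Toninelli [8].

For sufficiency, we show that a discrete energy is nearly conserved along the path, given either set of observations, and that a high excursion cannot conserve it. For necessity, we build a change of measure that holds up an excursion and is almost a function of either set.

For $\sigma$-algebras $\mathcal A,\mathcal B$, let $\rho(\mathcal A,\mathcal B)$ be their maximal correlation. Put

$$\rho^*(t)=\sup\rho\big(\sigma(X_s,s\in S),\,\sigma(X_s,s\in T)\big),$$

the supremum being over finite $S,T\subset\mathbb R$ at distance at least $t$. Restricting $S,T$ to $d\mathbb N$, with $t=kd$, gives the coefficient $\widetilde\rho(k)$ of the observations.

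**Definition.** The sequence $(X_{jd})$ is $\widetilde\rho$-mixing if $\widetilde\rho(k)<1$ for some $k$.

## 2. The Model, the Notation, Some Definitions

We make two assumptions.

**(A.1)** The function $\sigma$ is positive, Lipschitz and $C^1$, and $(X_t)_{t\in\mathbb R}$ is stationary with marginal density $f$.

**(A.2)** For some $K\ge1$, the function $\bar\mu=\mu/\sigma-\sigma'/2$ satisfies $|\bar\mu(x)-\bar\mu(y)|\le K\big|\int_x^y dz/\sigma(z)\big|$.

For constant $\sigma$, (A.2) just says that $\mu$ is Lipschitz. The change of variable $x\mapsto\int_0^x dz/\sigma(z)$ preserves all mixing coefficients and replaces $(\mu,\sigma,f)$ by $(\bar\mu,1,\sigma f)$. In the proofs we therefore take $\sigma=1$.

Write $b=-\mu$, $f=e^{-U}$, $\pi=f\,dx$ and $u=1+U-\inf U$. Then $U'=2b$ and $U(x+s)\le U(x)+2b(x)s+Ks^2$. With the integrability of $f$, this gives

$$u(x)\to\infty\ \ (|x|\to\infty),\qquad b^2\le Ku,\qquad u(x)\le C(1+x^2).\tag{2.1}$$

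The process is reversible, with generator $\mathcal L=\frac12\partial^2-b\partial$ and form $\mathcal E(g)=\frac12\int g'^2d\pi$. Put $V=(b^2-b')/2$. For $\Phi=g\sqrt f$,

$$\mathcal E(g)=\tfrac12\int\Phi'^2+\int V\Phi^2.\tag{2.2}$$

By Girsanov's theorem the transition density is $p_t(x,y)=\sqrt{f(y)/f(x)}\,q_t(x,y)$, where $q_t$ is the Feynman–Kac kernel of $\frac12\partial^2-V$.

Let $r(d)$ be the maximal correlation between $(X_{2jd})_{j\in\mathbb Z}$ and $(X_{(2j+1)d})_{j\in\mathbb Z}$. The letters $c,C$ denote positive constants that may change from line to line.

## 3. Main Results

**Theorem 1.** *Under (A.1) and (A.2), the following are equivalent.*

*(i) For some $d>0$, the sequence $(X_{jd})$ is $\widetilde\rho$-mixing.*

*(ii) There are $C,c>0$ such that $\rho^*(t)\le Ce^{-ct}$ for all $t>0$.*

*(iii)* $\displaystyle\liminf_{|x|\to\infty}\frac{\bar\mu(x)^4}{\log\big(1/(\sigma(x)f(x))\big)}>0.$

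*(iv) There is $C$ such that every $g\in C_c^1(\mathbb R)$ with $\int g^2f=1$ satisfies*

$$\int g^2\sqrt{\log_+g^2}\;f\le C\Big(1+\int\sigma^2g'^2f\Big).$$

**Corollary 2.** *Let $\sigma=1$, let $\mu$ be Lipschitz, and let $X$ be stationary.*

*(a) The observations are $\widetilde\rho$-mixing if $f$ satisfies a logarithmic Sobolev inequality, or if $-\mu(x)\operatorname{sgn}x\ge c|x|^{1/2}$ for large $|x|$.*

*(b) If they are $\widetilde\rho$-mixing, then $-\mu(x)\operatorname{sgn}x\ge c|x|^{1/3}$ for large $|x|$.*

*(c) Let $1/3\le\gamma<1/2$. A drift equal to $-|x|^\gamma\operatorname{sgn}x$ for $|x|\ge1$ gives $\widetilde\rho$-mixing. Some Lipschitz drift that pulls towards $0$ at least as strongly at every point does not.*

**Remark.** Inequalities such as (iv) lie between those of Poincaré and Gross (Latała and Oleszkiewicz [13], Barthe, Cattiaux and Roberto [2]). Thus (iv) plays for $\widetilde\rho$-mixing the role that the Poincaré inequality plays for $\rho$-mixing. For example, $dX_t=-X_tdt+\sqrt{1+X_t^2}\,dW_t$ has a spectral gap, but its $\bar\mu$ is bounded, so it is not $\widetilde\rho$-mixing for any $d$.

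**Remark.** The proofs in [1] use an upper bound on $\mu_d(x)=E_xX_d-x$. For $\sigma=1$, comparison with the flow $\dot x=\mu(x)$ gives $|\mu_d|\ge c|\mu|-C$. By (b), $\mu_d$ is then unbounded whenever the observations are $\widetilde\rho$-mixing.

## 4. Preliminary Results

### 4.1 Two general facts

The first inequality below is classical; see [6, (1.11)].

**Lemma 3.** *We have $\rho^*(s+t)\le\rho^*(s)\rho^*(t)$ and $\rho^*(3d)\le r(d)$.*

*Proof.* Between each point of $S$ and an adjacent point of $T$, insert a point at distance $s$ from the former. Given the inserted values, $X_S$ and $X_T$ are independent. Maximal correlation is submultiplicative along Markov chains, which gives the first inequality.

For the second, each such gap contains three consecutive points of $d\mathbb Z$. Insert an even multiple of $d$ followed, in the direction of $T$, by an odd one, and argue in the same way. ∎

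**Lemma 4.** *Let $T_j,B_j$ $(j\ge1)$ be events with $P(B_j)\le\epsilon$. Suppose that $T_j$ is independent of $\sigma(T_1,\dots,T_{j-1},B_j)$. If $\tau$ is the first $j$ for which $T_j$ occurs, then $P(\tau<\infty,B_\tau)\le2\sqrt\epsilon$.*

*Proof.* Put $a_j=P(\tau\ge j)$, so that $a_{j+1}=a_j(1-P(T_j))$. Then

$$P(\tau=j,B_j)\le P(T_j)\sqrt{\epsilon a_j}\le2\sqrt\epsilon\,(\sqrt{a_j}-\sqrt{a_{j+1}}).$$

Sum over $j$. ∎

### 4.2 The energy of a step

**Lemma 5.** *There are $h\in(0,1/(4K)]$, $C_1\geq1$ and a measurable function $\mathsf e(x,y)$ with the following properties. Put $v=(y-x)/h$ and $N=1+v^2+b(x)^2$.*

*(a) For $|s|\le h/2$, we have $p_{h+s}(x,y)\ge p_h(x,y)\exp(s\,\mathsf e-C_1s^2N)$.*

*(b) We have $\mathsf e\ge N/3-b(x)^2-C_1$. If $|v|\le|b(x)|/2$, then $\mathsf e\le-0.3\,b(x)^2+C_1$.*

*(c) Given $X_0=x$ and $X_{2h}=y$, the probability that $z=X_h$ satisfies*

$$(z-x)(y-z)\le0,\qquad |y-z|\ge h|b(z)|/2,\qquad b(z)^2\ge R$$

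*is at most $Ce^{-cR}$, uniformly in $x,y,R$.*

*Proof.* Until $h$ is fixed, constants depend only on $K$. Let $\gamma_t$ be the centred Gaussian density of variance $t$. For $t\le1$,

$$|b(z)^2-b(x)^2|\le tb(x)^2+2K^2(z-x)^2/t.$$

The Brownian bridge representation of $q_t$ therefore gives, for small $t$,

$$\Big|\log\frac{q_t(x,y)}{\gamma_t(y-x)}+\frac t2b(x)^2\Big|\le C\big(1+t^2b(x)^2+(y-x)^2\big).\tag{4.1}$$

Fix $x,y$ and put $A=1+hv^2+hb(x)^2$. Let $V_0(z)=a_0+K^2(z-x)^2$, with $a_0=b(x)^2+K/2$. Then $D=V_0-V$ satisfies $0\le D\le2V_0$.

In coordinates centred at $x$, and with $\omega=\sqrt2K$, the kernel of $\frac12\partial^2-K^2z^2$ is given by Mehler's formula:

$$m_t=\gamma_t(0)\Big(\frac{\omega t}{\sinh\omega t}\Big)^{1/2}e^{-Q_t},\qquad Q_t=\frac\omega4\Big[(z-z')^2\coth\frac{\omega t}2+(z+z')^2\tanh\frac{\omega t}2\Big].$$

We have $t^2|\partial_t^2Q_t|\le2Q_t$, and $Q_{t'}\le2Q_t$ for $t'\in[t/2,2t]$. Expanding the Feynman–Kac weight in powers of $D$ gives

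$$q_t(x,y)=e^{-a_0t}\sum_{j\ge0}t^j\int\prod_{i=0}^jm_{t\theta_i}(z_i,z_{i+1})\prod_{i=1}^jD(z_i)\,dz\,d\theta.$$

Here $\theta$ ranges over the unit simplex, $z_0=x$ and $z_{j+1}=y$.

Let $\phi(t)$ be the logarithm of the integrand, including $e^{-a_0t}t^j$. Let $Q=\sum_iQ_{h\theta_i}(z_i,z_{i+1})$. On $[h/2,3h/2]$ we have $\phi''\ge-Ch^{-2}(j+Q)$.

Let $\bar E$ denote expectation for the normalized integrand at $t=h$. Since $m_te^{Q_t/2}\le\sqrt2\,\gamma_{2t}(z-z')$,

$$q_h(x,y)\,\bar E\big[2^{j/2}e^{Q/2}\big]\le\sqrt2\,\gamma_{2h}(y-x)\,E\exp\int_0^{2h}D(\beta_t)\,dt\le\gamma_h(0)e^{CA},$$

where $\beta$ is the Brownian bridge from $x$ to $y$ of duration $2h$. With (4.1) and Jensen's inequality, this gives $\bar E(j+Q)\le CA$.

Define $\mathsf e=\bar E\phi'(h)$. By Jensen's inequality again,

$$\log(q_{h+s}/q_h)\ge s\,\mathsf e-C(s/h)^2A,$$

which proves (a). Comparing this with (4.1) at $s=\pm h^{3/2}$ gives

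$$h\,|2\mathsf e-v^2+b(x)^2|\le C\sqrt h\,A+C/\sqrt h.$$

For small $h$ it follows that $|2\mathsf e-v^2+b(x)^2|\le(v^2+b(x)^2)/10+C(h)$. This proves (b).

For (c), put $\zeta=z-(x+y)/2$. On the stated event, each of $|z-x|$, $|y-z|$, $h|b(z)|$ and $h|b(x)|$ is at most $C|\zeta|$, and $\zeta^2\ge h^2R/16$. By (4.1), the conditional density of $z$ on this event is at most $Ch^{-1/2}\exp(-\zeta^2/h+C\zeta^2)$. Taking $h$ small finishes the proof. ∎

Fix this $h$. Put $Y_i=X_{ih}$ and $b_i=b(Y_i)$. Let $v_i,N_i,\mathsf e_i$ be the quantities of Lemma 5 for *step $i$*, which goes from $Y_i$ to $Y_{i+1}$.

**Lemma 6.** *Let $a<a'$ be integers. Let $s_i$, for $a\le i<a'$, be numbers with $|s_i|\le h/2$ and sum zero. Then*

$$E\Big[\exp\sum_i(s_i\mathsf e_i-C_1s_i^2N_i)\ \Big|\ Y_a,Y_{a'}\Big]\le1.\tag{4.2}$$

*In particular, for $a\le i<j<a'$ and $0<\delta<1$,*

$$P\big(|\mathsf e_i-\mathsf e_j|>\delta(N_i+N_j+R)\mid Y_a,Y_{a'}\big)\le2e^{-c\delta^2R}.\tag{4.3}$$

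*Proof.* By Lemma 5(a), the exponential is at most $\prod_i(p_{h+s_i}/p_h)(Y_i,Y_{i+1})$. This product has conditional mean $1$ by the Chapman–Kolmogorov equation. For (4.3), take $s_i=-s_j=\pm c\delta$ and apply Markov's inequality. ∎

Let $m$ be an integer and let $n$ be an odd multiple of $m$. For $p=0,1$, put

$$\mathcal G_p=\sigma(Y_{lm}:l\equiv p\bmod2),\qquad\mathcal H_p=\sigma(Y_{jn}:j\equiv p\bmod2)\subset\mathcal G_p.$$

**Lemma 7.** *Assume (iii), and let $0<\epsilon<1$. There are $M$ and $m$ such that the following hold for all large odd multiples $n$ of $m$.*

*(a) For $|x|,|y|\le M$, the law of $Y_n$ given $Y_0=x$ and $Y_{2n}=y$ dominates $(1-\epsilon)\pi(\,\cdot\mid[-M,M])$.*

*(b) Up to a null set, $\{|Y_0|\le M<|Y_n|\}\subset B\cup B'$, where $B'\in\sigma(Y_i:i\ge m)$ and, almost surely,*

$$P(B\mid\mathcal H_0)\le\epsilon,\qquad P(B'\mid\mathcal G_1)\le\epsilon.$$

*Proof.* For large $|x|$ we have $b^2\ge c_0\sqrt u$, and $b$ has the sign of $x$. Choose $M$, $A$ and $m$, in this order, so that

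$$\pi([-M,M])>1-\epsilon/4,\qquad2\exp\big(\tfrac12-\tfrac{c_0A}{128}\big)\le\epsilon/4,\qquad m^2\ge12C_1A^2/h.$$

A number $\delta\le1/24$, depending on $m$, will be chosen below.

Since $V\to\infty$, there is a spectral gap. Also $q_1(x,x)\le C$. Hence

$$|p_t(x,y)/f(y)-1|\le C\exp\big(\tfrac12u(x)+\tfrac12u(y)-ct\big),\qquad t\ge1.$$

So when $u(Y_0),u(Y_{2n})\le\sqrt n$, the conditional density of $Y_n$ is $(1+o(1))f$ on $[-M,M]$. This proves (a).

*Step 1: the exceptional events.* Call step $i$ *outward* if $v_ib_i\ge b_i^2/2$. *Cell $l$* consists of the steps $lm\le i<(l+1)m$. Put $R_i=(n+i)^{1/20}$, and consider the following events.

- **(E1)** $|Y_0|\le M<|Y_n|$ and $u(Y_{2n})\le\sqrt n$.
- **(E2)** For some $i\ge1$: $v_{i-1}v_i\le0$, $|v_i|\ge|b_i|/2$ and $b_i^2\ge R_i$.
- **(E3)** $|\mathsf e_i-\mathsf e_j|>\delta(N_i+N_j+R_j)$ for some pair $i<j$ of one of two kinds. Either $i=0$ and $j<2n$, or $j$ is in a cell $l\ge1$ and $i$ is in cell $l-1$ or $l$.

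Put into $B'$ the cases of (E2) where $i$ is an even multiple of $m$, and the cases of (E3) of the second kind with $l$ even. Put all other cases into $B$. Given $\mathcal H_0$, (E1) has probability at most $\epsilon/2$. By Lemma 5(c) and (4.3), the remaining conditional probabilities sum to $o(1)$.

We need one more event. Set $\bar{\mathsf e}_0=\mathsf e_0$ and $S_0=N_0$. For $l\ge1$, set

$$\bar{\mathsf e}_l=m^{-1}\sum_{i\in\text{cell }l}\mathsf e_i,\qquad S_l=m^{-2}\sum_{i\in\text{cell }l}N_i.$$

For $j\ge1$, put $\theta_j=A\max\{u(Y_{(j+1)m}),\sqrt n\}^{-1/2}$. Let $D_j$ be the event that some partial sum, over $l=j,j-2,\dots$ with $l\ge1$, of

$$\theta_j(\bar{\mathsf e}_{l-1}-\bar{\mathsf e}_l)-C_1\theta_j^2(S_{l-1}+S_l)\tag{4.4}$$

is at least $c_0A/64-1$.

Condition on $\mathcal G_p$, where $p\equiv j+1$. Then $\theta_j$ is known and the terms (4.4) are independent. Their exponentials have means at most $1$, by (4.2). The maximal inequality for supermartingales gives $P(D_j\mid\mathcal G_p)\le\exp(1-c_0A/64)$.

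For each parity, let $j^*$ be the first $j\ge1$ of that parity such that cell $j+1$ or $j+2$ contains a step $i\ge2n$ that is not outward. By Lemma 4, $D_{j^*}$ has conditional probability at most $\epsilon/4$. Add it to $B$ for the odd parity and to $B'$ for the even parity.

The events $B,B'$ now have the required bounds and measurability. Suppose that $|Y_0|\le M<|Y_n|$ and that none of (E1)–(E3) occurs. We show that one of the two events $D_{j^*}$ occurs.

*Step 2: the path climbs and then slows down.* We have $u(Y_{2n})>\sqrt n$. Let $i_0\in[1,2n]$ be the first index $i\geq 0$ with $u(Y_i)>n^{1/8}$. Let $i_1$ be the first step $i\ge i_0$ that is not outward; it is finite almost surely. Since $b$ is Lipschitz,

$$u(Y_{i+1})-u(Y_i)\ge hb_i^2/2,\qquad i_0\le i<i_1.\tag{4.5}$$

Thus $\sqrt{u(Y_i)}\ge c(i-i_0)$, and so $b_i^2\ge R_i$, for $i_0\le i\le i_1$.

Write $\beta=b_{i_1}$. The velocity $v_{i_1-1}$ has the sign of $\beta$. As (E2) is excluded, $|v_{i_1}|<|\beta|/2$. Consequently

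$$N_{i_1}+R_{i_1}\le3\beta^2,\qquad\mathsf e_{i_1}\le-\beta^2/4.$$

On the other hand, $\mathsf e_0\ge N_0/3-C(M)$. If $i_1<2n$, then (E3) would occur for the pair $(0,i_1)$. So $i_1\ge2n$ and $u(Y_{i_1})>\sqrt n$.

Let $L$ be the cell containing $i_1$. For $i<i_1$ in cell $L-1$ or $L$, the exclusion of (E3) gives

$$\mathsf e_i\le\delta N_i-(1/4-3\delta)\beta^2.$$

By Lemma 5(b), $N_i\le4(b_i^2+C_1)$. Since $Kh\le1/4$, this implies $|b_i|\le2|b_{i+1}|+C$. Therefore $N_i\le C16^m\beta^2$. Choosing $\delta$ small, we obtain

$$\bar{\mathsf e}_{L-1}\le-2D,\qquad\text{where }D=\beta^2/16\ge c_0\sqrt{u(Y_{i_1})}/16\ge cn^{1/4}.$$

*Step 3: the energy has changed too much.* We have $\bar{\mathsf e}_0>-D$. Let $a$ be the last index below $L-1$ with $\bar{\mathsf e}_a>-D$. Put $Z=\bar{\mathsf e}_a-\bar{\mathsf e}_{L-1}$, so that $Z\ge\max(D,\bar{\mathsf e}_a)$.

Steps before $i_0$ have $b_i^2\le Kn^{1/8}$, so a cell made only of such steps has $\bar{\mathsf e}_l>-D$. Hence cell $a+1$ contains a step $i\ge i_0$. At most $2m$ steps in cells $a,\dots,L-1$ therefore precede $i_0$.

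Now use $N_i\le3(\mathsf e_i+b_i^2+C_1)$, the negativity of $\bar{\mathsf e}_l$ for $a<l<L$, and (4.5). For $a<j<L$ and large $n$,

$$\sum_{l=a}^jS_l\le\frac{12}{hm^2}\,u(Y_{(j+1)m})+4Z.$$

Split $Z=\sum_{l=a+1}^{L-1}(\bar{\mathsf e}_{l-1}-\bar{\mathsf e}_l)$ according to the parity of $l$. One part is at least $Z/2$. Its last index $j\in\{L-2,L-1\}$ is the $j^*$ of that parity.

We have $\theta_jZ\ge c_0A/16$, and $16C_1\theta_j\le1$ for large $n$. The corresponding sum of the terms (4.4) is therefore at least

$$\frac{\theta_jZ}4-\frac{12C_1A^2}{hm^2}\ge\frac{c_0A}{64}-1.$$

Thus $D_{j^*}$ occurs. ∎

### 4.3 A tilted diffusion

The notation of this subsection is independent of that of §4.2. Write $\tau_x$ for the hitting time of $x$.

We use two standard facts about a recurrent scalar diffusion run from $y$ until $\tau_x$, where $x<y$.

- Its excursions above the running minimum form a Poisson process with intensity $dz\,n_z$, $x<z<y$. The time $\tau_x$ is the sum of their durations $\zeta$ (Fitzsimmons [10]).
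- Under $n_z$, the duration has a density $\int e^{-s\zeta}\varrho_z(ds)$. The positive measure $\varrho_z$ is carried by the Dirichlet spectrum of minus the generator on $(z,\infty)$ (Kotani and Watanabe [12], Salminen, Vallois and Yor [18]).

For bounded $w$, put

$$\Lambda(w,x)=\inf\Big\{\mathcal E(g)-\int wg^2d\pi:\ g\in C_c^1(x,\infty),\ \int g^2d\pi=1\Big\}.$$

If $(\mathcal L+w)\psi=\varepsilon\psi$ with $0<\psi\in L^2(\pi)$, let $\tilde P$ denote the diffusion with drift $-b+\psi'/\psi$. It is reversible for the probability $\tilde\pi\propto\psi^2\pi$, and on $[0,t]$,

$$\frac{d\tilde P_x}{dP_x}=\frac{\psi(X_t)}{\psi(x)}\exp\int_0^t\big(w(X_s)-\varepsilon\big)ds.\tag{4.6}$$

Let $Q_x$ be the probability on paths over $[0,2d]$ proportional to $\psi(X_{2d})P_x$. Let $I(x)$ be the relative entropy of $\tilde P_x$ with respect to $Q_x$. Finally, let $J$ be the first $j\ge0$ with $|X_{2jd}|\le1$.

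**Lemma 8.** *Suppose that $\mathcal L$ has a spectral gap and that $b(H)^4/u(H)\to0$ along a sequence $H\to+\infty$. Fix $d>0$ and a sufficiently small $\kappa>0$. For large $H$ in the sequence, there are $w,\varepsilon,\psi$ as above such that:*

*(a) $\psi'/\psi\to0$ locally uniformly;*

*(b) the bottom of the Dirichlet spectrum of the tilted diffusion on $(0,\infty)$ lies in $[\kappa,2\kappa)$;*

*(c) $\sup_x\tilde E_x\sum_{j<J}I(X_{2jd})\to0$.*

*Proof.* The gap makes the bottoms of the Dirichlet spectra on both half-lines positive. Take $\kappa<1$ below both. Constants may depend on $\kappa$, $d$ and $b$, but not on $H$.

Testing with $\min\{(x-y)_+,1\}$ gives

$$\kappa\,\pi([y+1,\infty))\le\tfrac12\pi([y,y+1]),\qquad y\ge0.\tag{4.7}$$

In particular, $\pi$ has an exponential right tail.

Put $\lambda=1+b(H)^2$ and $\delta=\lambda^2/u(H)$, so that $\delta\to0$. By (2.2), $\Lambda(0,H-1)\le\Lambda^*$, where $\Lambda^*=C\lambda$.

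*Step 1: cells and heights.* By (2.1), we may take $x_0=c\sqrt{u(H)}<H-1$ with $u(x_0)\le u(H)/2$. Mark off as many cells $[x_i,x_{i+1}]$, $0\le i<n$, as fit in $[x_0,H-1]$, each with

$$\int_{x_i}^{x_{i+1}}\frac{dx}{1+|b(x)|}=B.$$

The constant $B$ is fixed in Step 2.

Put $\beta_i=1+|b(x_i)|$. On a cell, $1+|b|$ varies by a factor of at most $e^{KB}$. Since $\int_{x_0}^{H-1}|b|\ge u(H)/5$, and the leftover interval contributes $O(\lambda)$, we have $\sum_i\beta_i^2\ge cu(H)$.

We now define heights $0=w_0\le\dots\le w_n=w^*$, with $w_{i+1}-w_i\le\Delta_i$. They depend on a cap $w^*\in[0,\Lambda^*]$.

**Case 1: $n\ge\lambda\delta^{-1/2}$.** Put $\Delta_i=\Delta=2\Lambda^*/n$, which tends to $0$. Let $\Lambda_i=\Lambda(0,x_i)$. For $a<\Lambda_i$, define

$$t_i(a)=\int_{x_i}^{x_{i+1}}n_z[\zeta e^{a\zeta}]\,dz,\qquad m_i(a)=\frac{t_i'(a)}{\max\{1,t_i(a)\}^2}+e^{a-\Lambda_i}.$$

Set $m_i(a)=0$ otherwise. Since $t_i$ is increasing, $\int m_i\le3$. By averaging, there is $\theta\in[0,\Lambda^*]$ with

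$$\sum_im_i(i\Delta-\theta-\kappa/4)\le3n/\Lambda^*=6/\Delta.\tag{4.8}$$

Put $w_i=\min\{w^*,(i\Delta-\theta)_+\}$.

**Case 2: $n<\lambda\delta^{-1/2}$.** Call a cell *fast* if $\beta_i^2\ge\lambda\delta^{-1/4}$. The other cells contribute at most $\delta^{1/4}u(H)$ to $\sum\beta_i^2$. Hence $\Sigma=\sum_{\rm fast}\beta_i^2\ge cu(H)$. Put $\Delta_i=\Lambda^*\beta_i^2/\Sigma$ for fast cells and $\Delta_i=0$ otherwise. Set $w_i=\min\{w^*,\sum_{j<i}\Delta_j\}$.

In both cases, uniformly in $i$,

$$\Delta_i\le o(1)(1+b^2/\lambda)\quad\text{on cell }i.\tag{4.9}$$

Let $w^+$ equal $w_{i+1}$ on cell $i$, $0$ to the left of the cells, and $w^*$ to their right. The number $\Lambda(w^+,0)$ is continuous in $w^*$. It exceeds $\kappa$ at $w^*=0$ and is nonpositive at $w^*=\Lambda^*$. Choose $w^*$ so that $\Lambda(w^+,0)=\kappa$.

*Step 2: choice of $w$.* Let $\mathcal K$ be the set of continuous nondecreasing functions with $w(x_i)=w_i$ that are constant on each side of $[x_0,x_n]$.

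A near-minimizer $g$ for $w^+$ has $\mathcal E(g)\le C\lambda$, and hence $\int b^2g^2d\pi\le C\lambda$ by (2.2). So (4.9) gives, uniformly on $\mathcal K$,

$$\kappa\le\Lambda(w,0)\le\kappa+o(1).$$

The essential spectrum of $-\mathcal L-w$ therefore lies in $[\kappa,\infty)$. The bottom of its spectrum is a simple isolated eigenvalue $-\varepsilon\le0$. Let $\psi$ be the positive eigenfunction with $\psi(0)=1$.

Applying the Dirichlet bounds on both half-lines to $\psi-1$ gives, in $L^2(\pi)$,

$$\kappa\|\psi-1\|^2+\varepsilon\|\psi\|^2\le\|w\|+2\|w\|\,\|\psi-1\|.$$

By the exponential tail, $\|w\|\le\Lambda^*\pi([x_0,\infty))^{1/2}\to0$. Hence $\varepsilon\to0$ and $\psi\to1$ in $L^2(\pi)$. Since $\mathcal L\psi=\varepsilon\psi$ below $x_0$, this convergence also holds in $C^1$ on compact sets. Thus (a) and (b) hold for every $w\in\mathcal K$, and (4.7) holds for $\tilde\pi$.

Put

$$\Psi=\psi\sqrt f,\qquad\ell(x)=2\Psi(x)^{-2}\int_x^\infty\Psi^2,\qquad T(x)=\int_0^x\ell.$$

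Then $\Psi''=2(V-w+\varepsilon)\Psi$. Under $\tilde P$, with $\tilde W$ the driving Brownian motion,

$$dT(X_t)=-dt+\ell(X_t)\,d\tilde W_t,\qquad\tilde E_y\tau_x=T(y)-T(x)\quad(x<y).\tag{4.10}$$

For $\beta=3K(1+|b(x)|)$, we have $\Psi''\le\beta^2\Psi$ on $[x,x+1/\beta]$. The maximum principle gives $\Psi(x+s)\ge\Psi(x)\sinh(1-\beta s)/\sinh1$ there. Thus $\ell\ge c/(1+|b|)$, with $c$ depending only on $K$. Fix $B$ so large that

$$\tilde t_i:=T(x_{i+1})-T(x_i)\ge\max\{8d,8/\kappa\}.$$

Let $\chi$ be smooth and nondecreasing, equal to $0$ below $1/4$ and to $1$ above $3/4$. Define

$$G(y)=\sum_i(w_{i+1}-w_i)\,\chi\big((y-T(x_i))/\tilde t_i\big).$$

The map $w\mapsto G\circ T$ sends the closed convex set $\mathcal K$ into itself. It is continuous in the supremum norm, because the eigenvalue is simple and isolated. For fixed $H$, (4.7) for $\tilde\pi$ and Harnack's inequality bound $\ell$ on $[x_0,x_n]$ uniformly in $w$. The range is therefore relatively compact. By Schauder's theorem, we may choose

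$$w=G\circ T.$$

*Step 3: passage times.* By (4.6), the tilted excursion measures are $\tilde n_z=\exp(\int(w-\varepsilon))\,n_z$. Their spectral representation and (b) give

$$\tilde n_z[\zeta]=\ell(z),\qquad\tilde n_z[\zeta^j]\le j!\,\kappa^{1-j}\ell(z)\qquad(z\ge0).\tag{4.11}$$

Let $\chi_0(x)=\tilde E_xe^{\kappa\tau_0/2}$, which is finite. For $0\le x<y$, the strong Markov property and Jensen's inequality give

$$\tilde P_x(\tau_y<\tau_0)\le\chi_0(x)/\chi_0(y)\le e^{-\kappa(T(y)-T(x))/2}.\tag{4.12}$$

By (4.10), the variance of $\tau_0$ from $x\ge0$ is $S(x)=\tilde E_x\int_0^{\tau_0}\ell(X_t)^2dt$. By (4.11), $0\le S'\le2\ell/\kappa$. Therefore $q=\tilde E_x\int_0^{2d\wedge\tau_0}\ell(X_t)^2dt$ satisfies

$$q=S(x)-\tilde E_xS(X_{2d\wedge\tau_0})\le(2/\kappa)(2d+\sqrt q),$$

so $q\le C$. By (a), $\tilde P_0(\tau_{x_0}\le2d)\le1/2$ for large $H$. Write $[g]=\sup_x\tilde E_x\int_0^{2d}g(X_t)dt$. The strong Markov property now gives

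$$[\ell^21_{[x_0,x_n]}]\le C.\tag{4.13}$$

*Step 4: the main estimate.* Call cell $i$ *active* if $w_{i+1}>w_i$. Let $A_i$ be the part of cell $i$ where $T\ge T(x_i)+\tilde t_i/4$. With sums over active cells, put

$$g_1=\sum_i\frac{\Delta_i}{\tilde t_i^2}\ell^21_{A_i},\qquad g_2=\sum_i\frac{\Delta_i^2}{\tilde t_i^2}\ell^21_{A_i},\qquad v_i=\tilde E_{x_{i+1}}\int_0^{\tau_{x_i}}(\ell^21_{A_i})(X_t)\,dt.$$

We claim that

$$[g_1]\,g_1\le Cg_2,\qquad[g_2]\to0,\qquad D:=\sum_i\Delta_i^2v_i/\tilde t_i^2\to0.\tag{4.14}$$

**In Case 1**, the first two assertions follow from (4.13). For the third, $v_i$ is at most the variance of the passage time across the cell:

$$v_i\le\int_{x_i}^{x_{i+1}}\tilde n_z[\zeta^2]\,dz.$$

Put $a_i=w_i-\kappa/4$ and $s_i=\Lambda_i-a_i$. Since $w\ge w_i$ above $x_i$, we have $s_i\ge\Lambda(w,0)\geq\kappa$. Once $\varepsilon\le\kappa/4$, we also have $\tilde t_i\ge t_i(a_i)$.

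Let $k=\lfloor s_i/(4\Delta)\rfloor$, which is at least $2$ for large $H$. Put $x_{i+k}=\infty$ if $i+k>n$. Below $x_{i+k}$ we have $w-\varepsilon\le a_i+s_i/2$. By the spectral representation, excursions staying below $x_{i+k}$ contribute at most

$$t_i'(a_i+s_i/2)\le8t_i'(a_i).$$

By (4.12) and the Poisson property, the other excursions have total intensity at most $2e^{-4(k-1)}$. By Cauchy–Schwarz and (4.11), they contribute at most $C\tilde t_i^{1/2}e^{-s_i}$. Hence

$$v_i/\tilde t_i^2\le Cm_i(a_i).$$

All active cells except at most one have $w_i=i\Delta-\theta$. For the exceptional cell, (4.11) gives $v_i/\tilde t_i^2\le C$. Thus (4.8) yields $D\le C\Delta\to0$.

**In Case 2**, active cells are fast. On $[x_i,x_{i+1}+4]$ we have $\Psi''\ge\beta^2\Psi$, with $\beta=c\beta_i\to\infty$.

Suppose that $\Psi'(y)\ge0$ for some $y\in[x_i,x_{i+1}+2]$. Then $\Psi$ increases on $[y,y+2]$, and $\Psi(y+1+s)\ge\Psi(y+1)\cosh\beta s$ for $0\le s\le1$. This contradicts (4.7) for $\tilde\pi$.

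So $\Psi'<0$ on $[x_i,x_{i+1}+2]$. For $x$ in the cell and $0\le s\le2$, it follows that $\Psi(x+s)\le\Psi(x)/\cosh\beta s$. Using (4.7) for the tail beyond $x+2$, we get $\ell\le C/\beta_i$ on the cell. In particular, $v_i\le C\tilde t_i/\beta_i^2$. Therefore

$$g_1\le C\lambda/\Sigma,\qquad g_2\le C\lambda^2/\Sigma,\qquad D\le C\lambda^2/\Sigma.$$

Active cells have $\Delta_i\ge\Lambda^*/\Sigma$, and $\lambda^2/\Sigma\le C\delta$. This proves (4.14).

*Step 5: the entropy.* Put $\Theta(y)=e^{-y}-1+y$ and

$$\xi=\int_0^{2d}\big(w(X_t)-G(T(x)-t)\big)dt.$$

By (4.6), $dQ_x/d\tilde P_x$ is proportional to $e^{-\xi}$. Hence

$$I(x)=\tilde E_x\xi+\log\tilde E_xe^{-\xi}\le\tilde E_x\Theta(\xi).$$

Fix $t\le2d$. For $s\le t$, let

$$\eta_s=2d\big(G(T(X_s)-t+s)-G(T(x)-t)\big).$$

Because $2d\le\tilde t_i/4$, the derivatives of $G$ at $T(X_s)-t+s$ vanish unless $X_s$ lies in an active $A_i$. By Itô's formula and (4.10), $d\langle\eta\rangle_s\le Cg_2(X_s)ds$, and the drift of $\eta$ is at most $Cg_1(X_s)$ in absolute value.

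The Markov property gives $\tilde E_x(\int_0^{2d}g_1)^2\le2[g_1]\tilde E_x\int_0^{2d}g_1$. By Doob's inequality and (4.14),

$$\tilde E_x\sup_s\eta_s^2\le C\tilde E_x\int_0^{2d}g_2(X_s)\,ds.$$

The same estimate applies after any stopping time. So each further displacement of $\eta$ by one unit has conditional probability at most $C[g_2]\le e^{-2}$. Its increments therefore have uniformly bounded conditional exponential moments.

Stopping when $|\eta|$ first reaches $1$, we obtain $\tilde E_x\Theta(\eta_t)\le C\tilde E_x\sup_s\eta_s^2$. Since $\xi$ is the average over $t$ of these terminal values, convexity gives

$$I(x)\le C\tilde E_x\int_0^{2d}g_2(X_s)\,ds.$$

It remains to sum over the blocks before $J$. Each passage from $A_i$ to $x_i$ contributes at most $v_i$ in expectation to $\int\ell^21_{A_i}$. From $x_i$, the path reaches $0$ before $A_i$ with probability at least $1/2$, by (4.12). From $0$, it stays in $[-1,1]$ for time $2d$ with probability at least $c$, by (a). Thus the expected number of such passages begun before time $2Jd$ is bounded. The sum in (c) is therefore at most $CD$, which tends to $0$. ∎

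## 5. Proof of the Main Results

### 5.1 Proof of Theorem 1

Clearly (ii) implies (i).

**(iii) implies (ii).** Choose $\epsilon$ so that $\alpha=2(\epsilon+2\sqrt\epsilon)^{1/2}\le20^{-3}$, and apply Lemma 7. Let $B_j,B'_j$ be the shifts of $B,B'$ by $jn$ steps. For $p=0,1$, let $j_p$ be the largest negative $j\equiv p$ with $|Y_{jn}|\le M$. It is finite by ergodicity.

If $|Y_0|>M$, the shifted event of Lemma 7(b) occurs at $\max(j_0,j_1)$. So

$$\{|Y_0|>M\}\subset\Gamma_0\cup\Gamma_1,\qquad\Gamma_p=B_{j_p}\cup B'_{j_{1-p}}.$$

The index $j_p$ is $\mathcal H_p$-measurable, so $P(B_{j_p}\mid\mathcal H_p)\le\epsilon$. For the other parity, condition on $\mathcal G_p$ and scan the events $\{|Y_{jn}|\le M\}$ from right to left. Since $B'_j$ depends only on $(Y_i)_{i\ge jn+m}$, Lemma 4 applies. Therefore $P(\Gamma_p\mid\mathcal H_p)\le\epsilon+2\sqrt\epsilon$.

By Cauchy–Schwarz and stationarity, for every $j$ and all $F_p\in L^2(\mathcal H_p)$,

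$$E\big[|F_0F_1|;\ |Y_{jn}|>M\big]\le\alpha\|F_0\|_2\|F_1\|_2.\tag{5.1}$$

We now use the link between maximal correlation and the two-block Gibbs sampler (Liu, Wong and Kong [14]), with a disagreement argument in the manner of van den Berg and Maes [3]. The sampler alternately redraws the odd and the even coordinates of $(Y_{jn})_j$, each given its two neighbours.

Run two stationary copies from independent initial states, with common randomness. By Lemma 7(a), each update can use an independent coin that fails with probability $\epsilon\le\alpha$. If the coin succeeds and all four neighbours lie in $[-M,M]$, both copies receive the same value. They also do so whenever their neighbours agree.

A disagreement after $t$ updates can be traced back along one of $2^t$ paths. Each step of the path has one of five causes: the coin fails, or one of the four neighbours is outside $[-M,M]$. Fix a path and its causes. At least $t/3$ of the causes are coin failures, or concern one and the same copy.

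By (5.1), a transition of the sampler multiplied by the indicator of $\{|Y_{jn}|>M\}$ has $L^2$ norm at most $\alpha$. Hence $k$ such events at distinct times in one copy have joint probability at most $\alpha^k$. A given coordinate therefore disagrees with probability at most

$$(10\alpha^{1/3})^t\le2^{-t}.$$

Let $\Pi_p=E[\,\cdot\mid\mathcal H_p]$. For a bounded centred function $F$ of finitely many even coordinates, we obtain

$$\langle F,(\Pi_0\Pi_1)^tF\rangle\le C_F4^{-t}.$$

On $L^2(\mathcal H_0)$, the operator $\Pi_0\Pi_1$ is self-adjoint and nonnegative. By the spectral theorem and density, its norm on centred functions is at most $1/4$. Thus $r(nh)\le1/2$, and Lemma 3 gives (ii).

**(i) implies (iii).** If $\widetilde\rho(k)<1$ at step $d$, then $r(kd)<1$. It therefore suffices to show that $r(d)=1$ for every $d$ when (iii) fails.

Without a spectral gap, $X_0$ and $X_d$ already have maximal correlation $1$. Otherwise, after a reflection if necessary, Lemma 8 applies.

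By Lemma 8(b), there is $\phi\ge0$, supported in $(0,\infty)$, with $\int\phi^2d\tilde\pi=1$ and $\frac12\int\phi'^2d\tilde\pi\le2\kappa$. Let $\Omega_t=\{X>0\text{ on }[0,t]\}$. For the stationary tilted diffusion, the spectral theorem for the killed semigroup and Jensen's inequality give

$$\tilde E[\phi(X_0)\phi(X_t);\Omega_t]\ge e^{-2\kappa t}.\tag{5.2}$$

For $p=0,1$, we define three laws on two-sided paths. In each, $X_{pd}$ has law $\phi^2\tilde\pi$. The forward and backward halves, with time counted from $pd$, are conditionally independent and follow the same rule.

- Under $\hat\nu_p$, follow $\tilde P$ until hitting $0$, and then $P$.
- Under $\nu'_p$, follow $\tilde P$ until time $2Jd$, and then $P$.
- Under $\nu_p$, draw the blocks before time $2Jd$ from the kernels $Q_x$, and then follow $P$.

By the chain rule for entropy, Lemma 8(c) and Pinsker's inequality, $\|\nu'_p-\nu_p\|_{TV}\to0$.

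The first two rules agree until the path enters $[0,1]$. From then on, both switching times are tight under $P$, uniformly in the position of the time grid. Lemma 8(a) and Girsanov's theorem therefore give $\|\hat\nu_p-\nu'_p\|_{TV}\to0$.

Let $\hat F_p^2$ be the density of $\hat\nu_p$ with respect to the stationary law $P$. Let $F_p^2$ be the density of $\nu_p$ restricted to the event that $J$ is finite in both directions. Take nonnegative square roots. Then $EF_p^2\le1$ and $\|F_p-\hat F_p\|_2\to0$. Moreover, $F_p$ is a function of $(X_{(2j+p)d})_j$, because $dQ_x/dP_x$ depends only on the endpoints of a block.

Both laws $\hat\nu_p$ arise from the stationary tilted law by weighting with $\phi(X_{pd})^2$, keeping the excursion from $0$ that straddles $pd$, and continuing on both sides with $P$. On $\Omega_d$ the two excursions coincide. So (5.2) gives

$$E\hat F_0\hat F_1\ge e^{-2\kappa d}.$$

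By (5.2) and Cauchy–Schwarz, $\hat\nu_0(\Omega_t)\ge e^{-4\kappa t}$. Hence $E\hat F_0\le P(\Omega_t)^{1/2}+2\sqrt{\kappa t}$. Letting $H\to\infty$ in the covariance of $F_0$ and $F_1$, we find

$$r(d)\ge e^{-2\kappa d}-P(\Omega_t)^{1/2}-2\sqrt{\kappa t}.$$

Let $\kappa\to0$ and then $t\to\infty$. This gives $r(d)=1$.

**(iii) and (iv) are equivalent.** By (2.1), condition (iii) says that $\sqrt u\le C(1+b^2)$.

Assume this, and put $\Phi=g\sqrt f$ and $A=K+2\mathcal E(g)$. By (2.2), $\int\Phi'^2+\int b^2\Phi^2\le A$. Thus $\|\Phi\|_\infty^2\le2\sqrt A$, and $\log g^2\le U+\log(2\sqrt A)$. The left side of (iv) is therefore at most $C\int\sqrt u\,\Phi^2+CA\le CA$.

Conversely, take for $\Phi$ a fixed normalized bump translated to $[x-1,x+1]$. For large $|x|$, (2.1) gives $u\ge u(x)/2$ on this interval. Then (iv) and (2.2) yield $\sqrt{u(x)}\le C(1+b(x)^2)$. ∎

### 5.2 Proof of Corollary 2

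(a) A logarithmic Sobolev inequality implies (iv). The stated drift bound implies (iii), since $u\le C(1+x^2)$.

(b) For large positive $x$, condition (iii) gives $u'=2b\ge cu^{1/4}$. Hence $u\ge cx^{4/3}$ and $b\ge cx^{1/3}$. The negative half-line is treated in the same way.

(c) For the first drift, $u\asymp|x|^{1+\gamma}$ and $4\gamma\ge1+\gamma$, so (iii) holds. Now add $\operatorname{sgn}(x)\operatorname{dist}(|x|,\{1,2,4,\dots\})$ to $b$ on $|x|\ge1$. The new drift is Lipschitz. It has $u(2^j)\asymp4^j$ and $b(2^j)^4=2^{4\gamma j}$. Since $\gamma<1/2$, condition (iii) fails. ∎

## References

[1] Arfi, M. Drift estimation from $\widetilde\rho$-mixing sequences. *Int. J. Open Problems Compt. Math.* 1(1), 2008.

[2] Barthe, F., Cattiaux, P., Roberto, C. Interpolated inequalities between exponential and Gaussian, Orlicz hypercontractivity and isoperimetry. *Rev. Mat. Iberoam.* 22, 2006, pp. 993–1067.

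[3] van den Berg, J., Maes, C. Disagreement percolation in the study of Markov fields. *Ann. Probab.* 22, 1994, pp. 749–763.

[4] Bradley, R.C. Every "lower psi-mixing" Markov chain is "interlaced rho-mixing". *Stochastic Process. Appl.* 72, 1997, pp. 221–239.

[5] Bradley, R.C. A stationary rho-mixing Markov chain which is not "interlaced" rho-mixing. *J. Theoret. Probab.* 14, 2001, pp. 717–727.

[6] Bradley, R.C. On mixing properties of reversible Markov chains. *New Zealand J. Math.* 45, 2015, pp. 71–87; arXiv:1403.4895.

[7] Bryc, W., Smolenski, W. Moment conditions for almost sure convergence of weakly correlated random variables. *Proc. Amer. Math. Soc.* 119, 1993, pp. 629–635.

[8] Caputo, P., Martinelli, F., Toninelli, F.L. On the approach to equilibrium for a polymer with adsorption and repulsion. *Electron. J. Probab.* 13, 2008, pp. 213–258.

[9] Chen, X., Hansen, L.P., Carrasco, M. Nonlinearity and temporal dependence. *J. Econometrics* 155, 2010, pp. 155–169.

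[10] Fitzsimmons, P.J. Excursions above the minimum for diffusions. arXiv preprint, 2013.

[11] Genon-Catalot, V., Jeantheau, T., Larédo, C. Stochastic volatility models as hidden Markov models and statistical applications. *Bernoulli* 6, 2000, pp. 1051–1079.

[12] Kotani, S., Watanabe, S. Krein's spectral theory of strings and generalized diffusion processes. *Lecture Notes in Math.* 923, 1982, pp. 235–259.

[13] Latała, R., Oleszkiewicz, K. Between Sobolev and Poincaré. *Lecture Notes in Math.* 1745, 2000, pp. 147–168.

[14] Liu, J.S., Wong, W.H., Kong, A. Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika* 81, 1994, pp. 27–40.

[15] Mider, M., Jenkins, P.A., Pollock, M., Roberts, G.O. The computational cost of blocking for sampling discretely observed diffusions. arXiv:2009.10440, 2020.

[16] Peligrad, M., Gut, A. Almost-sure results for a class of dependent random variables. *J. Theoret. Probab.* 12, 1999, pp. 87–104.

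[17] Rosenblatt, M. *Stationary Sequences and Random Fields.* Birkhäuser, 1985.

[18] Salminen, P., Vallois, P., Yor, M. On the excursion theory for linear diffusions. *Jpn. J. Math.* 2, 2007, pp. 97–127.
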